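\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nnz}{\operatorname{nnz}}

\begin{document}

\title{Explicit Riccati Solution and Linear-Size Feedback for General Transportation Networks with Unpenalized Link Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear-quadratic control of transportation networks in which storage and local production are penalized, while link flows are unconstrained and unpenalized. Hansson and L\"ofberg found the Riccati matrix for lossless trees with unit delays and unit weights. We treat every directed graph, with individual delays, diagonal weights, and nonzero link gains and retention factors. The network is folded onto a graph in which each vertex has at most one parent. For a stabilizable network, a stabilizing Riccati solution exists exactly when no folded cycle has a gain of modulus one, and it is then given explicitly by scalar recursions. With $N$ vertices and $m$ unit-delay edges, an optimal gain has the form $UY^{-1}$ with at most $9N+2m$ nonzero entries in the two factors, and it can be applied in $O(N+m)$ operations. The earlier factors can have $(N-1)^2/4$ nonzero entries already on a tree. The absence of a link penalty is essential: on a star with distinct positive link penalties, every such factorization, with the inverse on either side, has at least $N(N-1)/2$ nonzero entries.
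\end{abstract}

\section{Introduction}

This paper concerns the linear-quadratic (LQ) problem for a commodity that is stored at the vertices of a directed graph and moved, with delay, along its edges. Supply chains and irrigation canals are typical examples. The optimal gain comes from a discrete-time algebraic Riccati equation (DARE) and is usually dense. We ask for which networks the DARE can be solved explicitly and the gain applied at a cost proportional to the size of the network.

Our starting point is the work of Hansson and L\"ofberg~\cite{HL}. For a discounted problem on a tree of any orientation, with unit delays, unit storage weights and no losses, their Theorem~2 writes the reduced Riccati matrix as a sum of rank-one terms. They deduce a right-inverse (RI) implementation, in which the gain is written as $UY^{-1}$, and bound the support of $U$. They name cyclic graphs, input penalties and the direct construction of the factors as topics for further work.

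Adlercreutz and Pates~\cite{AP} obtain left-inverse (LI) implementations on trees from a Cholesky factorization of shift-operator matrices. They also show that a factorization of their type can fail to exist when the graph has a cycle. Heyden, Pates and Rantzer solved the problem on a directed path~\cite{HPR18}, and later added unequal delays, production at every vertex and feed-forward~\cite{HPR21}. The latter paper anticipates an extension to directed trees. The model below contains the feedback problems of both \cite{HL} and~\cite{HPR21}.

The proofs in \cite{HL,HPR21} sum storage levels along a height function, so that internal flows cancel. A general graph has no height function, and with unequal retention factors such sums no longer obey closed equations. We instead merge vertices between which material can be exchanged at no cost, and compute the \emph{inverse} of the Riccati matrix on the merged graph. This inverse is sparse.

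Two ingredients have known antecedents. Without gains, the merging rule is a one-sided form of Stallings folding~\cite{Stallings,Touikan}, and is the rule used for bidirected Dyck reachability~\cite{CCP}. The roles of output-nulling subspaces and of unit-circle zeros in singular DAREs are also well established~\cite{HH,FN}. For transportation networks, folding identifies both on the graph and supplies sparse bases.

We prove the following results.
\begin{itemize}
\item For every stabilizable network with unpenalized link flows, we decide whether a stabilizing DARE solution exists and give it explicitly (Theorem~\ref{thm:main}). For lossless networks, the rank-one formula of \cite{HL} extends to all directed graphs (Corollary~\ref{cor:lossless}).
\item Whenever this solution exists, we give RI factors of linear size (Theorem~\ref{thm:ri}). They are built in $O(m+N\log N)$ and applied in $O(N+m)$ exact operations (Proposition~\ref{prop:cost}). The factors of \cite{HL} can have quadratic size (Proposition~\ref{prop:dense}).
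\item We show that distinct positive link penalties on a star, however small, force every exact RI and LI implementation to have quadratic size (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph*{Notation}
We write $\hat e_i$ for a standard basis vector, $\ones$ for the all-ones vector, $\nnz$ for the number of nonzero entries, and $\rho$ for the spectral radius. The transpose $^\top$ involves no conjugation. Entry $v$ of a vector $y_k$ is $y_{k,v}$. Matrices with no columns are allowed, and $1/\infty=0$.

\section{Transportation linear-quadratic problem}\label{sec:problem}

This section introduces the model and relates it to the earlier ones.

Let $G=(V,E)$ be a directed graph with $N\ge2$ vertices and $m$ edges. Cycles, loops and parallel edges are allowed. Edge $e$ has a sender $\sigma(e)$, a receiver $\tau(e)$ and a real gain $\gamma_e\ne0$. The matrices $S,R\in\R^{N\times m}$ have columns
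\[
S\hat e_e=\hat e_{\sigma(e)},\qquad R\hat e_e=\gamma_e\hat e_{\tau(e)}.
\]
Vertex $v$ has a real retention factor $a_v\ne0$, a storage weight $q_v\in(0,\infty]$ and a production weight $\omega_v\in(0,\infty]$. Put $A=\diag(a_v)$, $Q=\diag(q_v)$ and $\Omega=\diag(\omega_v)$.

The state $x_k=(s_k,d_k)\in\R^{N+m}$ holds the storage levels and the material in transit. The inputs are the link flows $u_k\in\R^m$ and the production $z_k\in\R^N$, both of either sign. Given $x_0$, the problem is
\begin{equation}\label{eq:problem}
\begin{aligned}
\text{minimize}\quad&\sum_{k=0}^\infty\bigl(s_{k+1}^\top Qs_{k+1}+z_k^\top\Omega z_k\bigr)\\
\text{subject to}\quad&s_{k+1}=As_k+Rd_k-Su_k+z_k,\\
&d_{k+1}=u_k,\qquad x_k\to0.
\end{aligned}
\end{equation}
An infinite weight means that the corresponding variable is constrained to be zero and adds nothing to the cost. Thus $\omega_v=\infty$ describes a vertex without production.

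Longer delays are included. A link with delay $j$ is a path of $j$ edges through $j-1$ \emph{transit vertices}, which have $q_v=\omega_v=\infty$, $a_v=1$ and zero initial storage. Such a vertex must forward whatever it receives. After this subdivision, $N+m$ is at most twice the physical state dimension.

A discount factor $\beta=r^2$ is absorbed as in \cite{HL}, by scaling states with $r^k$ and inputs with $r^{k+1}$. This multiplies $A$ and $R$ by $r$.

\begin{definition}\label{def:lossless}
The network is \emph{lossless} with discount $\beta=r^2$, $0<r<1$, if $a_v=\gamma_e=r$, $q_v<\infty$ and $\omega_v=\infty$ for all $v$ and $e$.
\end{definition}

The problem of \cite{HL} is the lossless case with $Q=I$ on a tree, up to the constant $s_0^\top s_0$. It has no terminal constraint, but Corollary~\ref{cor:lossless} shows that this makes no difference for lossless networks. The feedback problem of \cite{HPR21} is a subdivided path with $a_v=\gamma_e=1$.

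All proofs are in the appendix.

\section{DARE}\label{sec:dare}

We state the Riccati equation in a form that remains valid when the optimal flow is not unique, as can happen on graphs with cycles.

Following \cite{HL}, we use the predicted storage $w_k=As_k+Rd_k$ as a reduced state. With $y_k=s_{k+1}$, and with $w^+$ denoting the successor of $w$, the dynamics are
\begin{equation}\label{eq:reduced}
y=w-Su+z,\qquad w^+=Ay+Ru.
\end{equation}
The pair $(u,z)$ is \emph{admissible} at $w$ if all entries of $y$ and $z$ with infinite weight vanish. The \emph{reduced DARE} requires, for all $w\in\R^N$, that
\begin{equation}\label{eq:dare}
w^\top Hw=\min_{u,z}\bigl\{y^\top Qy+z^\top\Omega z+(w^+)^\top Hw^+\bigr\},
\end{equation}
where the minimum is over admissible pairs. For the data of \cite{HL}, carrying out the minimization gives the reduced DARE of that paper. A symmetric solution $H\succeq0$ is \emph{stabilizing} if some minimizer, linear in $w$, makes the spectral radius of $w\mapsto w^+$ less than one.

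\begin{lemma}\label{lem:verify}
There is at most one stabilizing solution $H$. If it exists, then the optimal value of \eqref{eq:problem} is $w_0^\top Hw_0$, and every stabilizing linear minimizer in \eqref{eq:dare} is an optimal feedback.
\end{lemma}

The following condition is clearly necessary for a stabilizing solution to exist.

\begin{assumption}\label{ass:stab}
The network is stabilizable: from every $w_0$ there is an admissible trajectory of \eqref{eq:reduced} with $w_k\to0$.
\end{assumption}

It holds, for example, if every vertex other than the transit vertices has $q_v<\infty$ and either $|a_v|<1$ or $\omega_v<\infty$. No assumption is made on the graph.

\section{Riccati reduction by folding}\label{sec:reduction}

We first fold the graph, using only $S$ and $R$. We then solve \eqref{eq:dare} on the folded graph and read off the RI factors.

\subsection{Folding the graph}

Suppose that two edges have the same receiver. Opposite flows on them can be scaled to cancel on arrival. Their net effect is an immediate and free transfer between the two senders, which may therefore be treated as one location. Folding repeats this observation.

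The procedure maintains a matrix $\Phi$ with $N$ rows, no zero column, and at most one nonzero entry in each row. The support of column $i$ is \emph{class} $i$. Let $\phi_v$ be the nonzero entry in row $v$, with $\phi_v=0$ if $v$ lies in no class. A \emph{cancelling flow} is either $\chi=\hat e_e$ with $\phi_{\tau(e)}=0$, or
\[
\chi=\frac{\hat e_e}{\gamma_e\phi_{\tau(e)}}-\frac{\hat e_{e'}}{\gamma_{e'}\phi_{\tau(e')}}
\]
with $\tau(e)$ and $\tau(e')$ in the same class. In both cases $\Phi^\top R\chi=0$.

Start with $\Phi=I_N$ and a matrix $X$ with $m$ rows and no columns.
\begin{enumerate}
\item While some cancelling flow has $b=\Phi^\top S\chi\ne0$, append $\chi$ to $X$ and update $\Phi$ as follows. If $b$ has one nonzero entry $b_i$, delete column $i$. If it has two, $b_i$ and $b_j$, replace columns $i$ and $j$ by the single column $\Phi\hat e_i-(b_i/b_j)\Phi\hat e_j$.

\item Call a class a \emph{root} if it contains no receiver. Form a matrix $B$ with one column per class. Its root columns are zero. For any other class $i$, choose an edge $e$ with receiver in that class and set $B\hat e_i=\hat e_e/(\gamma_e\phi_{\tau(e)})$. Let
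\begin{equation}\label{eq:Pi}
\Pi=\Phi^\top SB.
\end{equation}
Column $i$ of $\Pi$ is either zero or $\pi_i\hat e_{p(i)}$ with $\pi_i\ne0$. In the second case $p(i)$ is the \emph{parent} of $i$. The cycles of the map $p$, including its fixed points, are disjoint. The \emph{gain} of a cycle is $\Gamma=\prod_i\pi_i^{-1}$, with the product over its classes.

\item For every class $i$ on a cycle with $|\Gamma|<1$, append $B\hat e_i$ to $X$ and delete column $i$ from $\Phi$ and $B$. Redefine $\Pi$ and $p$ by \eqref{eq:Pi}.
\end{enumerate}

From now on $\Phi\in\R^{N\times n}$, $B$, $\Pi$ and $X$ are the final matrices, for any choices made in the procedure. The \emph{folded graph} has the $n$ remaining classes as vertices and the arcs $p(i)\to i$. A class that loses its parent in Step~3 does not become a root. Let $I_0$ be the diagonal matrix with ones at the roots and zeros elsewhere.

\begin{lemma}\label{lem:fold}
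The final matrices satisfy
\begin{equation}\label{eq:fold}
\begin{aligned}
\Phi^\top S&=\Pi\Phi^\top R,&\qquad \Phi^\top RB&=I-I_0,\\
I_0\Phi^\top R&=0,&\Pi I_0&=0.
\end{aligned}
\end{equation}
The matrix $X$ has $N-n$ columns, each with at most two nonzero entries. The columns of $SX$ form a basis of $\ker\Phi^\top$, and $RX=SX\Lambda$ for a matrix $\Lambda$ with $\rho(\Lambda)<1$.
\end{lemma}

Thus every $w\in\ker\Phi^\top$ can be driven to zero at no cost. Each cycle of the folded graph has $|\Gamma|\ge1$. We call it \emph{critical} if $|\Gamma|=1$. If $G$ has a height function that increases by one along every edge, as each tree does, then only classes of equal height are merged and no cycle arises.

\subsection{A three-storage example}\label{subsec:example}

Take $A=rI$ with $0<r<1$, $\beta=r^2$, $Q=I$, and no production. Let the edges $1\to2$ and $2\to3$ have gain $r$, and add a shortcut $1\to3$ with gain $\alpha r$, where $\alpha>0$. The two edges into vertex $3$ cause one merge. After Step~2,
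\[
\Phi=\begin{bmatrix}\alpha&0\\1&0\\0&1\end{bmatrix},\qquad
\Pi=\frac1r\begin{bmatrix}\alpha&1\\0&0\end{bmatrix}.
\]
The edge $1\to2$ has become a loop of gain $\Gamma=r/\alpha$. Theorem~\ref{thm:main} below gives three regimes. If $\alpha>r$, Step~3 removes the class $\{1,2\}$, and $H=\hat e_3\hat e_3^\top$. If $\alpha=r$, there is no stabilizing solution. If $\alpha<r$, the loop remains, and with $\xi=(\alpha,1,1)$,
\[
H=\hat e_3\hat e_3^\top+\frac{\beta-\alpha^2}{(1-\alpha)^2(1+\beta+\beta\alpha^2)}\,\xi\xi^\top.
\]

\subsection{Explicit reduced solution and RI factors}

The weights and retention factors enter through the diagonal $n\times n$ matrices
\begin{gather*}
D_0=\Phi^\top(Q^{-1}+\Omega^{-1})\Phi,\\
D_1=\Phi^\top AQ^{-1}\Phi,\qquad D_2=\Phi^\top A^2Q^{-1}\Phi.
\end{gather*}
For $\nu=0,1,2$, define $C_\nu=\diag(c_{\nu,i})$ by
\begin{equation}\label{eq:c}
c_{\nu,i}=(D_\nu)_{ii}+\sum_{j:\,p(j)=i}\pi_j^2\,c_{\nu,j}.
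\end{equation}
In matrix form, $C_\nu=D_\nu+\Pi C_\nu\Pi^\top$. For a root $i$, let
\begin{equation}\label{eq:ell}
\ell_i=\frac{2c_{1,i}}{c_{0,i}+c_{2,i}+\sqrt{(c_{0,i}+c_{2,i})^2-4c_{1,i}^2}},
\end{equation}
and let $\ell_i=0$ for the other classes. Put $L=\diag(\ell_i)$ and
\begin{align}
T&=\Pi^\top+L,\label{eq:T}\\
M&=C_0-C_1T-\Pi C_1+\Pi C_2\Pi^\top.\label{eq:M}
\end{align}
Each row of $T$ has at most one nonzero entry. The matrix $M$ is symmetric, and its off-diagonal nonzero entries join a class to its parent.

\begin{lemma}\label{lem:defined}
Under Assumption~\ref{ass:stab}, suppose that there is no critical cycle. Then \eqref{eq:c} has a unique solution, $c_{0,i}+c_{2,i}>2|c_{1,i}|$ at every root, and $\rho(T)<1$.
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:stab}, the reduced DARE \eqref{eq:dare} has a stabilizing solution if and only if the folded graph has no critical cycle. In that case $M\succ0$, and the solution is
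\begin{equation}\label{eq:H}
H=\Phi M^{-1}\Phi^\top.
\end{equation}
In particular, $H$ has rank $n$.
\end{theorem}

For lossless networks the inverse in \eqref{eq:H} can be written out. Let $\sim$ be the finest equivalence relation on $V$ such that
\begin{equation}\label{eq:rule}
\tau(e)\sim\tau(e')\quad\Longrightarrow\quad\sigma(e)\sim\sigma(e').
\end{equation}
All edges received by an equivalence class are sent from a single class, its parent. For a class $i$ that is not on a cycle of this quotient graph, let $V_i$ be the union of $i$ and its descendants, and let $\xi_i$ be the indicator vector of $V_i$. For $v\in V_i$, let $h_i(v)$ be the number of generations from $i$ to the class of $v$.

\begin{corollary}\label{cor:lossless}
Every lossless network has the stabilizing solution
\begin{equation}\label{eq:lossless}
H=\sum_i\frac{\kappa_i\,\xi_i\xi_i^\top}{\sum_{v\in V_i}\beta^{-h_i(v)}/q_v}.
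\end{equation}
The outer sum is over the classes of $\sim$ that are not on a cycle, with $\kappa_i=1/(1-\beta)$ if $i$ is a root and $\kappa_i=1$ otherwise. Dropping the constraint $x_k\to0$ does not change the optimal value of \eqref{eq:problem}.
\end{corollary}

On a tree with $Q=I$, uniqueness shows that \eqref{eq:lossless} is the matrix of \cite[Theorem~2]{HL}. For their four-storage path with $\beta=1/2$, the denominators in \eqref{eq:lossless} are $1,3,7,15$, and the coefficients are $1,1/3,1/7,2/15$.

We turn to the feedback. An \emph{RI implementation} is a pair $(Y,U)$, with $Y$ square and nonsingular, such that the input vector equals $UY^{-1}x$. Define
\begin{align}
J&=(C_0+C_2)T-C_1(I+T^2),\label{eq:J}\\
\Psi&=\Phi-A\Phi T,\notag\\
Z_1&=Q^{-1}\Psi+\Omega^{-1}\Phi+SBJ,\qquad Z=[\,Z_1\ \ SX\,].\label{eq:Z}
\end{align}

\begin{theorem}\label{thm:ri}
Under Assumption~\ref{ass:stab}, suppose that there is no critical cycle. Let
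\begin{equation}\label{eq:YU}
\begin{aligned}
Y&=\begin{bmatrix}A^{-1}Z&-A^{-1}R\\0&I_m\end{bmatrix},\\
U&=\begin{bmatrix}BJ&X&0\\-\Omega^{-1}\Phi&0&0\end{bmatrix}.
\end{aligned}
\end{equation}
Then $Y$ is nonsingular, $(u_k,z_k)=UY^{-1}x_k$ is a stabilizing optimal feedback for \eqref{eq:problem}, and
\[
\nnz(Y)\le5N+2m,\qquad \nnz(U)\le4N.
\]
Without production, $\nnz(U)\le3N$.
\end{theorem}

The block form of $Y$ is taken from \cite{HL}. The difference lies in $Z$, which there consists of the incidence matrix and the column $\ones$.

\subsection{Input penalty}

Theorem~\ref{thm:ri} allows penalized production. It cannot be extended to penalized link flows, even for the networks of \cite{HL} and even if the coordinates are chosen freely. An \emph{LI implementation} is a pair $(K_1,K_2)$, with $K_1$ square and nonsingular, such that $K_1u=K_2x$.

\begin{theorem}\label{thm:lower}
Let $G$ be the star with vertices $0,1,\ldots,m$ and edges $i\to0$, $1\le i\le m$, so that $N=m+1$. Let the network be lossless with $Q=I$, and add $\sum_k\sum_i\varepsilon_iu_{k,i}^2$ to the cost, where the $\varepsilon_i$ are positive and distinct. Then every RI implementation and every LI implementation of the optimal feedback satisfy
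\begin{align*}
\nnz(Y)+\nnz(U)&\ge N(N-1)/2,\\
\nnz(K_1)+\nnz(K_2)&\ge N(N-1)/2.
\end{align*}
\end{theorem}

A numerical example in \cite{HL} shows that a link penalty fills in their particular factor $U$. Theorem~\ref{thm:lower} shows that, in general, no other choice of factors restores sparsity.

\section{Online feedback implementation}\label{sec:online}

Sparsity of $Y$ does not by itself make the solve with $Y$ cheap. Here the solve splits in two, because $\Phi^\top Z=[\,M\ \ 0\,]$ by \eqref{eq:PhiZ} in the appendix. Given $x=(s,d)$, the controller proceeds as follows.
\begin{enumerate}
\item Form $w=As+Rd$.
\item Solve $M\theta=\Phi^\top w$ on the folded graph.
\item Solve the consistent system $SX\zeta=w-Z_1\theta$.
\item Apply $u=BJ\theta+X\zeta$ and $z=-\Omega^{-1}\Phi\theta$.
\end{enumerate}

We count exact arithmetic operations, comparisons, square roots and list operations at unit cost.

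\begin{proposition}\label{prop:cost}
Folding and the test for a critical cycle take $O(m+N\log N)$ operations. Under the hypotheses of Theorem~\ref{thm:ri}, a further $O(N+m)$ operations give $M$, $Y$, $U$ and the data for the two solves. Online, forming $w$ takes $O(N+m)$ operations and the other steps take $O(N)$.
\end{proposition}

\begin{remark}
The storage states of transit vertices need not be kept. If $e$ is the edge entering such a vertex $v$, the column of $Y$ in its second block indexed by $e$ is nonzero only in rows $s_v$ and $d_e$, and the same column of $U$ is zero. The equation $s_v=0$ therefore eliminates this column and row $s_v$ without increasing the number of nonzero entries.
\end{remark}

\section{Comparison of factor counts}\label{sec:comparison}

We compare \eqref{eq:YU} with the factors of \cite{HL} on networks to which both apply. For a lossless tree with $Q=I$, let $R_0=R/r$ and $C=R_0-S$, and write the optimal feedback as $u=F(s+R_0d)$. The input factor of \cite{HL} is $U_{\rm HL}=[\,FC\ \ F\ones\ \ 0\,]$.

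\begin{proposition}\label{prop:dense}
Let $G$ be the lossless tree with $Q=I$ in which one hub receives from $g$ leaves and sends to $g$ other leaves, so that $N=2g+1$. Then $\nnz(U_{\rm HL})\ge(N-1)^2/4$.
\end{proposition}

By Theorem~\ref{thm:ri}, the factors \eqref{eq:YU} have fewer than $10N$ nonzero entries in total on every lossless tree. The worst case over trees thus drops from quadratic to linear. On paths both constructions are linear, and we claim no better constant there.

\section{Conclusions}

For stabilizable transportation networks with unpenalized link flows, folding settles the existence of a stabilizing Riccati solution on every directed graph. When the solution exists, it is explicit and has an RI implementation of linear size. Cycles, losses, unequal delays and penalized production are all compatible with this structure, whereas link penalties can force quadratic size.

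The operation counts assume exact zero tests in the folding step, and we have not studied rounding errors. The lower bound concerns exact RI and LI pairs with distinct penalties. It leaves open equal link penalties and sparse approximations of the optimal feedback.

\appendix[Proofs]

\begin{proof}[Proof of Lemma~\ref{lem:verify}]
Along an admissible trajectory, \eqref{eq:dare} gives
\begin{equation}\label{eq:telescope}
\sum_{k=0}^{j-1}\bigl(y_k^\top Qy_k+z_k^\top\Omega z_k\bigr)\ge w_0^\top Hw_0-w_j^\top Hw_j.
\end{equation}
If $x_k\to0$, then $w_k\to0$, so the cost is at least $w_0^\top Hw_0$. A stabilizing linear minimizer gives equality in \eqref{eq:telescope}. It also gives $x_{k+1}=(y_k,u_k)\to0$, since this vector is linear in $w_k$. Hence it is optimal. Every $w_0$ occurs because $A$ is nonsingular, so the optimal value determines $H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
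We show by induction that, during Step~1, the columns of $SX$ form a basis of $\ker\Phi^\top$ and $RX=SX\Lambda$ with $\Lambda$ strictly upper triangular. This is trivial at the start. When $\chi$ is appended, $R\chi$ lies in the old kernel and hence in the old range of $SX$. This extends $\Lambda$ as required. The vector $S\chi$ is not in the old kernel. The new $\Phi$ has one column fewer, still has full column rank, and its columns are combinations of the old ones that are orthogonal to $S\chi$. By dimension, the new kernel is spanned by the old kernel and $S\chi$. In particular, Step~1 stops after at most $N$ updates.

Consider the matrices after Step~2. The last three identities in \eqref{eq:fold} follow from the definitions of a root and of $B$. For the first, recall that every cancelling flow now has $\Phi^\top S\chi=0$. If $\phi_{\tau(e)}=0$, then column $e$ of both $\Phi^\top S$ and $\Phi^\top R$ vanishes. If $\tau(e)$ is in class $i$, then $\hat e_e/(\gamma_e\phi_{\tau(e)})-B\hat e_i$ is a cancelling flow, so
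\[
\Phi^\top S\hat e_e=\gamma_e\phi_{\tau(e)}\Pi\hat e_i=\Pi\Phi^\top R\hat e_e.
\]

Let $\mathcal Z$ be any union of cycles. Write $\Pi_{\mathcal Z}$ for the corresponding principal submatrix of $\Pi$, and $B_{\mathcal Z}$, $I_{\mathcal Z}$ for the corresponding columns of $B$ and of the identity. The matrix $\Pi_{\mathcal Z}$ is nonsingular and block diagonal over the cycles. On a cycle of length $g$ and gain $\Gamma$, the $g$th power of its inverse is $\Gamma I$. Since $p$ maps $\mathcal Z$ to itself,
\[
\Phi^\top SB_{\mathcal Z}=I_{\mathcal Z}\Pi_{\mathcal Z},\qquad
\Phi^\top RB_{\mathcal Z}=I_{\mathcal Z}.
\]
Thus the columns of $RB_{\mathcal Z}-SB_{\mathcal Z}\Pi_{\mathcal Z}^{-1}$ lie in $\ker\Phi^\top=\range SX$, and
\begin{equation}\label{eq:extend}
R\,[\,X\ \ B_{\mathcal Z}\,]=S\,[\,X\ \ B_{\mathcal Z}\,]
\begin{bmatrix}\Lambda&*\\0&\Pi_{\mathcal Z}^{-1}\end{bmatrix}.
\end{equation}

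Now let $\mathcal Z$ be the set removed in Step~3. The triangular matrix in \eqref{eq:extend} is the final $\Lambda$, and its spectral radius is less than one. The columns of $SB_{\mathcal Z}$ are independent modulo the old kernel and orthogonal to the retained columns of $\Phi$. The basis property follows by dimension. Finally, the columns of $\Pi$ indexed by $\mathcal Z$ vanish in all retained rows, so \eqref{eq:fold} survives the deletion.
\end{proof}

\begin{lemma}\label{lem:balance}
Let $\lambda\in\mathbb C^N$ and $|\mu|\le1$ satisfy $S^\top\lambda=\mu R^\top\lambda$. Along every trajectory of \eqref{eq:reduced} with $w_k\to0$,
\begin{equation}\label{eq:balance}
\lambda^\top w_0=\sum_{k=0}^\infty\mu^k\lambda^\top\bigl((I-\mu A)y_k-z_k\bigr).
\end{equation}
If Assumption~\ref{ass:stab} holds and also
\begin{equation}\label{eq:blind}
Q^{-1}(I-\mu A)\lambda=0,\qquad\Omega^{-1}\lambda=0,
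\end{equation}
then $\lambda=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:reduced}, the terms in $u_k$ cancel in $\lambda^\top(w_k-\mu w_{k+1})$, leaving $\lambda^\top((I-\mu A)y_k-z_k)$. Multiplying by $\mu^k$ and summing gives \eqref{eq:balance}. Admissibility means $y_k\in\range Q^{-1}$ and $z_k\in\range\Omega^{-1}$. Under \eqref{eq:blind}, every term in \eqref{eq:balance} then vanishes. Assumption~\ref{ass:stab} gives $\lambda^\top w_0=0$ for all $w_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:defined}]
Let $\Pi^\top\theta=\mu\theta$ with $\mu\ne0$ and $\theta\ne0$. If $\theta_i\ne0$, then $i$ has a parent and $\mu\theta_i=\pi_i\theta_{p(i)}$. Following parents leads to a cycle, of length $g$ say, on which $\theta$ is nonzero. Hence $\mu^g=1/\Gamma$. All cycles have $|\Gamma|>1$, so $\rho(\Pi)<1$. The unique solution of $C_\nu=D_\nu+\Pi C_\nu\Pi^\top$ is therefore
\[
C_\nu=\sum_{k=0}^\infty\Pi^kD_\nu(\Pi^\top)^k.
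\]
It is diagonal, because each column of $\Pi$ has at most one nonzero entry.

Fix a root $i$ and $\mu\in\{1,-1\}$, and put $\lambda_k=\Phi(\Pi^\top)^k\hat e_i$. Then $c_{0,i}+c_{2,i}-2\mu c_{1,i}$ equals
\[
\sum_{k=0}^\infty\lambda_k^\top\bigl((I-\mu A)^2Q^{-1}+\Omega^{-1}\bigr)\lambda_k\ge0.
\]
Suppose that this sum is zero. Then each $\lambda_k$ satisfies \eqref{eq:blind}. So does the nonzero vector
\[
\lambda=\sum_k\mu^k\lambda_k=\Phi\theta,\qquad\theta=(I-\mu\Pi^\top)^{-1}\hat e_i.
\]
We have $\Pi^\top\theta=\mu(\theta-\hat e_i)$, and \eqref{eq:fold} gives $R^\top\Phi\hat e_i=0$ and
\[
S^\top\lambda=R^\top\Phi\Pi^\top\theta=\mu R^\top\lambda.
\]
This contradicts Lemma~\ref{lem:balance}. Hence $c_{0,i}+c_{2,i}>2|c_{1,i}|$, and \eqref{eq:ell} gives $|\ell_i|<1$.

The root rows of $\Pi^\top$ are zero. With the roots ordered first, $\Pi^\top$ and $T$ are block triangular and differ only in the root block. Each eigenvalue of $T$ is thus some $\ell_i$ or an eigenvalue of $\Pi$.
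\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:ri}]
In the first five steps we assume that there is no critical cycle, and verify \eqref{eq:H} together with the feedback \eqref{eq:YU}. The sixth step proves necessity.

\emph{1) Identities.}
From \eqref{eq:fold} and $L=I_0L$,
\begin{equation}\label{eq:ST}
S^\top\Phi=R^\top\Phi T,\qquad \Pi C_\nu T=\Pi C_\nu\Pi^\top=C_\nu-D_\nu.
\end{equation}
For a root $i$, row $i$ of $T$ is $\ell_i\hat e_i^\top$, and \eqref{eq:ell} solves
\[
(c_{0,i}+c_{2,i})\ell_i=c_{1,i}(1+\ell_i^2).
\]
By \eqref{eq:J}, this means $I_0J=0$. Next, \eqref{eq:M} gives $M+D_2=C_0+C_2-C_1T-\Pi C_1$. Multiplying by $T$ and using \eqref{eq:ST} yields
\begin{equation}\label{eq:id1}
J=(M+D_2)T-D_1.
\end{equation}
Equations \eqref{eq:J} and \eqref{eq:ST} also give
\[
\Pi J=C_0-D_0+\Pi C_2\Pi^\top-\Pi C_1-(C_1-D_1)T,
\]
that is,
\begin{equation}\label{eq:id2}
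M=D_0-D_1T+\Pi J.
\end{equation}
Since $I_0J=0$, we have $\Pi J=T^\top J$. Inserting \eqref{eq:id1} in \eqref{eq:id2} gives
\begin{equation}\label{eq:stein}
\begin{aligned}
M&=D_0-D_1T-T^\top D_1+T^\top(D_2+M)T\\
&=\Psi^\top Q^{-1}\Psi+\Phi^\top\Omega^{-1}\Phi+T^\top MT.
\end{aligned}
\end{equation}

\emph{2) Positivity.}
Since $\rho(T)<1$, \eqref{eq:stein} implies $M\succeq0$. If $M\theta=0$ for a complex vector $\theta$, then \eqref{eq:stein} gives
\[
Q^{-1}\Psi\theta=0,\qquad\Omega^{-1}\Phi\theta=0,\qquad MT\theta=0.
\]
A nontrivial kernel of $M$ would thus contain an eigenvector, $T\theta=\mu\theta$ with $|\mu|<1$. The nonzero vector $\lambda=\Phi\theta$ would satisfy \eqref{eq:blind} and, by \eqref{eq:ST}, $S^\top\lambda=\mu R^\top\lambda$. This contradicts Lemma~\ref{lem:balance}. Hence $M\succ0$. Define $H$ by \eqref{eq:H}.

\emph{3) Coordinates and stability.}
By \eqref{eq:Z}, \eqref{eq:id2} and Lemma~\ref{lem:fold},
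\begin{equation}\label{eq:PhiZ}
\Phi^\top Z=[\,M\ \ 0\,].
\end{equation}
Since $M$ is nonsingular and $SX$ has full column rank, the square matrices $Z$ and $Y$ are nonsingular. If $x=Y(\theta,\zeta,\delta)$, then $w=Z_1\theta+SX\zeta$, and the feedback \eqref{eq:YU} gives
\begin{equation}\label{eq:law}
u=BJ\theta+X\zeta,\quad z=-\Omega^{-1}\Phi\theta,\quad y=Q^{-1}\Psi\theta.
\end{equation}
This input is admissible and linear in $w$. By \eqref{eq:fold}, $I_0J=0$ and \eqref{eq:id1},
\begin{equation}\label{eq:next}
\Phi^\top w^+=(D_1-D_2T+J)\theta=MT\theta.
\end{equation}
Here we used $\Phi^\top RX=\Phi^\top SX\Lambda=0$. Thus $\theta^+=T\theta$. If $\theta=0$, then $w^+=RX\zeta=SX\Lambda\zeta$. In the coordinates $(\theta,\zeta)$ the closed loop is therefore block triangular with diagonal blocks $T$ and $\Lambda$, and it is stable.

\emph{4) Optimality.}
Put $\lambda=Hw$ and $\lambda^+=Hw^+$. By \eqref{eq:PhiZ} and \eqref{eq:next}, $\lambda=\Phi\theta$ and $\lambda^+=\Phi T\theta$. Hence \eqref{eq:law} and \eqref{eq:ST} give
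\[
y=Q^{-1}(\lambda-A\lambda^+),\quad z=-\Omega^{-1}\lambda,\quad S^\top\lambda=R^\top\lambda^+.
\]
Any other admissible input at $w$ changes $(y,u,z)$ by some $(\tilde y,\tilde u,\tilde z)$ with $\tilde y+S\tilde u-\tilde z=0$, where $\tilde y$ and $\tilde z$ vanish in the entries of infinite weight. Half of the linear term in the resulting change of the objective in \eqref{eq:dare} is
\begin{multline*}
(\lambda-A\lambda^+)^\top\tilde y-\lambda^\top\tilde z+(\lambda^+)^\top(A\tilde y+R\tilde u)\\
=\lambda^\top(\tilde y+S\tilde u-\tilde z)=0.
\end{multline*}
The quadratic term is nonnegative, so \eqref{eq:law} is a minimizer. By \eqref{eq:stein}, the minimum is
\[
\theta^\top\bigl(\Psi^\top Q^{-1}\Psi+\Phi^\top\Omega^{-1}\Phi+T^\top MT\bigr)\theta=\theta^\top M\theta,
\]
which equals $w^\top Hw$. Thus $H$ is the stabilizing solution, and the feedback is optimal by Lemma~\ref{lem:verify}.

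\emph{5) Counts.}
Each row of $\Phi$, $\Phi T$, $T$ and $T^2$ has at most one nonzero entry. Hence $\nnz(J)\le3n$ and $\nnz(Q^{-1}\Psi+\Omega^{-1}\Phi)\le2N$. Each column of $B$ and $S$ has at most one nonzero entry, so left multiplication by these matrices does not increase a count. With $\nnz(X)\le2(N-n)$, we obtain
\begin{align*}
\nnz(Z)&\le2N+3n+2(N-n)\le5N,\\
\nnz([\,BJ\ \ X\,])&\le3n+2(N-n)\le3N.
\end{align*}
The other blocks of $Y$ have $2m$ nonzero entries. The block $\Omega^{-1}\Phi$ has at most $N$, and it vanishes without production.

\emph{6) Necessity.}
Suppose that $\mathcal Z$ is a critical cycle and that $H$ is a stabilizing solution. Consider closed-loop trajectories under a stabilizing linear minimizer. For $\chi\in\R^m$ and $t\in\R$, the input $(u_k+t\chi,z_k)$ is admissible at $w_k+tS\chi$. It gives the same $y_k$ and the successor $w_{k+1}+tR\chi$. The objective in \eqref{eq:dare} minus the left-hand side is a nonnegative function of $t$ that vanishes at $t=0$. Differentiation gives
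\[
S^\top Hw_k=R^\top Hw_{k+1}.
\]
Let $X'=[\,X\ \ B_{\mathcal Z}\,]$. The derivation of \eqref{eq:extend} applies to the final matrices as well, and gives $RX'=SX'\Lambda'$ with $\rho(\Lambda')=1$. Therefore
\[
(SX')^\top Hw_0=(\Lambda'^\top)^k(SX')^\top Hw_k.
\]
The right-hand side tends to zero, since $w_k$ decays exponentially and the powers of $\Lambda'$ grow at most polynomially. As $w_0$ is arbitrary, $HSX'=0$.

Take an eigenvector of $\Pi_{\mathcal Z}^\top$. Its eigenvalue $\mu$ has modulus one. Extend it to $\theta\in\mathbb C^n$ by $\theta_j=\pi_j\theta_{p(j)}/\mu$ on the descendants of $\mathcal Z$ outside $\mathcal Z$, and by zero elsewhere. Then $\Pi^\top\theta=\mu\theta$, so $\lambda=\Phi\theta$ satisfies $S^\top\lambda=\mu R^\top\lambda$. Choose $i\in\mathcal Z$ with $\theta_i\ne0$, and let $w_0=SB\hat e_i$. Since $Hw_0=0$, the closed-loop trajectory from $w_0$ has zero cost, so $y_k=z_k=0$ for all $k$. Now \eqref{eq:balance} gives $\lambda^\top w_0=0$. But $\lambda^\top w_0=\theta^\top\Pi\hat e_i=\mu\theta_i\ne0$, a contradiction.
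\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lossless}]
Zero inputs show that Assumption~\ref{ass:stab} holds. As long as all $\phi_v$ equal one, a cancelling flow has the form $(\hat e_e-\hat e_{e'})/r$, and an update in Step~1 adds the columns of the two sender classes. Thus all $\phi_v$ equal one throughout Step~1. Every merge is forced by \eqref{eq:rule}, and \eqref{eq:rule} holds when the step ends. The classes are therefore those of $\sim$. Every $\pi_i$ equals $1/r$, so a cycle of length $g$ has gain $r^g<1$. Step~3 removes all cycles, the final $\Pi$ is nilpotent, and Theorem~\ref{thm:main} applies.

By \eqref{eq:c}, $c_{0,i}$ is the denominator in \eqref{eq:lossless}, $C_1=rC_0$ and $C_2=\beta C_0$. Hence $L=rI_0$. Using $\Pi I_0=0$, we can write \eqref{eq:M} as
\[
M=(I-r\Pi)\,C_0(I-\beta I_0)\,(I-r\Pi)^\top.
\]
The matrix $r\Pi^\top$ maps $\hat e_i$ to the sum of the basis vectors of the children of $i$. Thus $\Phi(I-r\Pi^\top)^{-1}\hat e_i=\xi_i$, and \eqref{eq:H} becomes \eqref{eq:lossless}.

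Finally, \eqref{eq:reduced} and \eqref{eq:fold} give
\[
\Phi^\top w_k=(I-r\Pi)\Phi^\top y_k+\Pi\Phi^\top w_{k+1}
\]
along every trajectory. Since $\Pi$ is nilpotent, $\Phi^\top w_k$ is a fixed linear function of $y_k,\ldots,y_{k+n-1}$. Finite cost implies $y_k\to0$ and hence $w_k^\top Hw_k\to0$. By \eqref{eq:telescope}, the cost is at least $w_0^\top Hw_0$ even without the terminal constraint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Identify edge $i\to0$ with leaf $i$. The reduced dynamics are
\begin{equation}\label{eq:star}
\begin{aligned}
y_{k,i}&=w_{k,i}-u_{k,i},& w_{k+1,i}&=ry_{k,i}\quad(i\ge1),\\
y_{k,0}&=w_{k,0},& w_{k+1,0}&=r\,(y_{k,0}+\ones^\top u_k).
\end{aligned}
\end{equation}
The open loop is stable and the stage cost is positive definite in $(w,u)$. By standard LQ theory, the optimal input is unique and linear in $w$, and $w_{k+1}=A_cw_k$ with $\rho(A_c)<1$. All trajectories below are optimal.

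Changing $u_{k,i}$ by $1$ and $u_{k+1,i}$ by $-r$ changes $y_{k,i}$ by $-1$ and $y_{k+1,0}$ by $r$, and changes no other storage level. Stationarity in this direction gives
\begin{equation}\label{eq:euler}
y_{k,i}=\varepsilon_i(u_{k,i}-ru_{k+1,i})+ry_{k+1,0}.
\end{equation}
Let $\Delta(t)=\det(I-tA_c)$. By Cramer's rule, the generating function of any fixed linear functional of $w_k$ is a polynomial of degree at most $N-1$ divided by $\Delta$. In particular,
\[
\sum_{k=0}^\infty y_{k+1,0}\,t^k=\frac{P(t)}{\Delta(t)},\qquad\deg P\le N-1,
\]
where $P$ depends linearly on $w_0$. We establish three properties of $P$.

\emph{(a) The map $w_0\mapsto P$ is injective.}
Suppose that $P=0$, so that $y_{k,0}=0$ for $k\ge1$. By \eqref{eq:star}, $\ones^\top u_k=0$ for $k\ge1$. Inserting \eqref{eq:euler} in $y_{k+1,i}=ry_{k,i}-u_{k+1,i}$ gives
\[
u_{k+2,i}+u_{k,i}=\Bigl(r+\frac1r+\frac1{r\varepsilon_i}\Bigr)u_{k+1,i},\qquad k\ge0.
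\]
The characteristic roots are $\mu_i\in(0,1)$ and $1/\mu_i$, and the $\mu_i$ are distinct. Since $u_k\to0$, we have $u_{k,i}=\mu_i^ku_{0,i}$. The equations $\sum_i\mu_i^ku_{0,i}=0$, $1\le k\le m$, form a nonsingular Vandermonde system. Hence all inputs vanish. Now \eqref{eq:euler} gives $w_{0,i}=0$ at each leaf, and $y_{1,0}=rw_{0,0}$ gives $w_{0,0}=0$.

\emph{(b) If $w_{0,i}=u_{0,i}=0$ for all leaves $i$ in a set $\mathcal I$, then $P$ is divisible by $\prod_{i\in\mathcal I}f_i$, where}
\[
f_i(t)=t+\varepsilon_i(1-rt)(t-r).
\]
Fix $i\in\mathcal I$, and let $\hat u$ and $\hat y$ be the generating functions of $u_{k,i}$ and $y_{k,i}$. Equations \eqref{eq:star} and \eqref{eq:euler} give
\[
(1-rt)\hat y=-\hat u,\qquad t\hat y=\varepsilon_i(t-r)\hat u+rtP/\Delta.
\]
Eliminating $\hat y$ yields the polynomial identity
\[
f_i\cdot(\Delta\hat u)=-rt(1-rt)P.
\]
The quadratic $f_i$ vanishes at neither $0$ nor $1/r$, so it divides $P$. A common zero of $f_i$ and $f_j$, $i\ne j$, would satisfy both $(1-rt)(t-r)=0$ and $t=0$. The $f_i$ are thus pairwise coprime, which proves (b).

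\emph{(c) If $w_{0,0}=0$, then $\deg P\le N-2$.}
Indeed, the generating function of $w_{k,0}$ is then $tP/\Delta$.

Let $(Y,U)$ be an RI implementation. A column $(s,d)$ of $Y$ and the corresponding column $u$ of $U$ are a state and its optimal input. The associated vector $w=rs+Rd$ has $w_i=rs_i$ at each leaf. Since $Y$ is nonsingular, at least $N$ columns have $w\ne0$. For such a column, $P\ne0$ by (a). By (b), at most $(N-1)/2=m/2$ leaves then have $s_i=u_i=0$. Each of these columns therefore contributes at least $m/2$ nonzero entries, which gives the first bound.

Let $(K_1,K_2)$ be an LI implementation. Fix one row of $K_1u=K_2x$, and let $\mathcal I$ be the set of leaves for which $u_i$ or $s_i$ has a nonzero coefficient. The row of $K_1$ is nonzero. Taking $d=0$ thus gives a nontrivial linear relation among the $2|\mathcal I|+1$ functionals $w_{0,0}$ and $w_{0,i},u_{0,i}$, $i\in\mathcal I$, of $w_0\in\R^N$. Their common kernel has dimension at least $N-2|\mathcal I|$. By (a)--(c), its dimension is at most $\max\{0,N-1-2|\mathcal I|\}$. Hence $|\mathcal I|\ge N/2$. Summing over the $m$ rows gives the second bound.
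\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
\emph{Folding.}
Store $\phi_v$ and the class of each vertex. For each class, keep a list of its vertices and a list of the \emph{active} edges it receives. Initially all edges are active. While there is a cancelling flow $\chi$ formed from one active edge $e$, or from two distinct active edges $e,e'$, compute $b$, update $\Phi$ and $X$ if $b\ne0$, and deactivate $e$ in either case.

After this test, $\Phi^\top S\chi=\Phi^\top R\chi=0$. These equalities persist, because the range of $\Phi$ only shrinks. The active columns of
$\left[\begin{smallmatrix}\Phi^\top S\\\Phi^\top R\end{smallmatrix}\right]$
therefore always span its column space. When no test is available, the active columns of $\Phi^\top R$ are independent. Then $\Phi^\top R\chi=0$ implies $\Phi^\top S\chi=0$ for every $\chi$, so Step~1 is complete.

There are at most $m$ tests. Each is found in constant time from work lists of the classes receiving two active edges and of the active edges with $\phi_{\tau(e)}=0$. In a merge, concatenate the lists, and rescale and relabel the class with fewer vertices. A vertex is relabeled at most $\log_2N$ times and deleted at most once. Steps~2 and~3, including all cycle gains, take $O(N)$ operations.

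\emph{Coefficients.}
Off the cycles, evaluate \eqref{eq:c} with children before parents. One pass around a cycle leaves a scalar equation of the form $c=c'+\Gamma^{-2}c$ with $c'$ known, and a second pass gives the other values on the cycle. The matrices \eqref{eq:T}, \eqref{eq:M} and \eqref{eq:J}--\eqref{eq:YU} are then assembled in $O(N+m)$ operations.

\emph{The solve with $M$.}
Each component of the graph of $M$ has at most one cycle. Eliminating a leaf creates no fill. Once the leaves are exhausted, each pivot has at most two neighbors, and its elimination shortens a cycle. All pivots are positive because $M\succ0$. Factorization and substitution take $O(n)$ operations.

\emph{The solve with $SX$.}
This matrix has full column rank and at most two nonzero entries per column. Any such matrix has at least as many nonzero rows as columns, so some row has one or two nonzero entries. Use that row to eliminate one unknown, and delete the row and the corresponding column. At most one other row and one other column change. The changed column combines two columns that each have at most one entry outside the deleted row. The smaller matrix thus again has full column rank and at most two nonzero entries per column, and no row count has increased. With a work list of eligible rows, each elimination takes constant time, as do the associated forward and backward substitutions. The total is $O(N)$.

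The remaining online products involve $O(N)$ nonzero entries, apart from the $m$ entries of $R$ used to form $w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Let $D=S^\top S+\beta C^\top HC$, which is nonsingular on every lossless tree with $Q=I$ by \cite{HL}. Since $w=r(s+R_0d)$, the minimization in \eqref{eq:dare} gives $F=rD^{-1}(S^\top-\beta C^\top H)$. Hence
\[
FC=r\,(D^{-1}S^\top R_0-I).
\]
The classes of $\sim$ are the set of sending leaves, the hub, and the individual receiving leaves. For an edge $e$ leaving the hub, \eqref{eq:lossless} gives $HC\hat e_e=\hat e_{\tau(e)}$, and so $C^\top HC\hat e_e=\hat e_e$. Thus $D$ is block diagonal over the edges entering and leaving the hub, and the second block is $\ones\ones^\top+\beta I_g$. For an edge $e'$ entering the hub, $S^\top R_0\hat e_{e'}$ is the indicator vector of the leaving edges. Therefore $(FC)_{ee'}=r/(g+\beta)\ne0$ for all $g^2$ such pairs $(e,e')$.
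\end{proof}

\begin{thebibliography}{9}

\bibitem{HL}
A.~Hansson and J.~L\"ofberg, ``Sparse feedback implementation for sender--receiver transportation linear-quadratic control,'' arXiv:2606.23250, 2026.

\bibitem{AP}
J.~Adlercreutz and R.~Pates, ``Cholesky factorisation, and intrinsically sparse linear quadratic regulation,'' arXiv:2602.03460, 2026.

\bibitem{HPR18}
M.~Heyden, R.~Pates, and A.~Rantzer, ``Structured linear quadratic control for transportation,'' in \emph{Proc. Int. Symp. Mathematical Theory of Networks and Systems}, 2018.

\bibitem{HPR21}
M.~Heyden, R.~Pates, and A.~Rantzer, ``A structured optimal controller with feed-forward for transportation,'' arXiv:2106.04282, 2021.

\bibitem{Stallings}
J.~R. Stallings, ``Topology of finite graphs,'' \emph{Invent. Math.}, vol.~71, pp.~551--565, 1983.

\bibitem{Touikan}
N.~W.~M. Touikan, ``A fast algorithm for Stallings' folding process,'' \emph{Int. J. Algebra Comput.}, vol.~16, 2006, arXiv:0805.2348.

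\bibitem{CCP}
K.~Chatterjee, B.~Choudhary, and A.~Pavlogiannis, ``Optimal Dyck reachability for data-dependence and alias analysis,'' \emph{Proc. ACM Program. Lang.}, vol.~2 (POPL), 2018, arXiv:1910.00241.

\bibitem{HH}
A.~Hansson and P.~Hagander, ``How to decompose semi-definite discrete-time algebraic Riccati equations,'' \emph{Eur. J. Control}, vol.~5, 1999.

\bibitem{FN}
A.~Ferrante and L.~Ntogramatzidis, ``The generalised discrete algebraic Riccati equation in LQ optimal control,'' arXiv:1201.3704, 2012.

\end{thebibliography}

\end{document}
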